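\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{The Complexity of Zero Order Weakly Convex Optimization\\ with Noisy Function Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many noisy function values are needed to find an $\eps$-stationary point of an $L$-Lipschitz, $\rho$-weakly convex function plus a convex regularizer, when the dimension $n$ is large and the initial gap $\Delta$ is at most $L^2/\rho$. The noise is described by a bound $\omega(s)$ on the standard deviation of the difference of two evaluations at distance $s$. For every modulus $\omega$, the minimax number of two point calls is
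\[
\frac{\rho\Delta}{\eps^4}\Big(nL^2+\frac{n^2\omega(\delta)^2}{\delta^2}\Big),\qquad \delta=\frac{\eps^2}{\rho L},
\]
up to a factor $\log(L/\eps)$ in the first term and an absolute constant in the second. A proximal method with randomized smoothing attains it. For independent noise the complexity is $\Theta(n^2\eps^{-8})$, whereas $O(n^2\eps^{-6})$ calls suffice for smooth functions.
\end{abstract}

\section{Introduction}\label{s:intro}
We are concerned with the composite problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\ \phi(x):=f(x)+r(x)
\end{equation}
under the following hypotheses.
\begin{enumerate}
\item $f$ is $L$-Lipschitz and $\rho$-weakly convex, meaning that $f+\frac\rho2\|\cdot\|^2$ is convex.
\item $r$ is a known closed proper convex function, and $\phi(0)-\inf\phi\le\Delta$.
\item $f$ is accessible only through a two point oracle. A call at $(x,x')$ uses fresh randomness and returns a pair $(F,F')$ with
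\begin{equation}\label{eq:oracle}
\E F=f(x),\qquad \E F'=f(x'),\qquad \operatorname{Var}(F-F')\le\omega(\|x-x'\|)^2 .
\end{equation}
\item The \emph{noise modulus} $\omega:[0,\infty)\to[0,\infty)$ is nondecreasing, and $\omega(s)/s$ is nonincreasing.
\end{enumerate}
The usual example is $F=F(x,\xi)$, $F'=F(x',\xi)$ with a common sample $\xi$. If $F(\cdot,\xi)$ is Lipschitz in mean square, then $\omega$ is linear. If it has jumps at random locations, as simulation outputs often do, then typically $\omega(s)\propto\sqrt s$ (see, e.g., \cite{GY,LY}). If the sample cannot be repeated, as in bandit problems, the two errors are independent and $\omega$ is constant.

Following \cite{DD}, we call $x$ \emph{$\eps$-stationary} if $\|\nabla\phi_{1/2\rho}(x)\|\le\eps$, where
\[
\phi_{1/2\rho}(x)=\min_y\{\phi(y)+\rho\|y-x\|^2\}
\]
is the Moreau envelope. The minimizer $\hat x$ satisfies
\begin{equation}\label{eq:moreau}
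\nabla\phi_{1/2\rho}(x)=2\rho(x-\hat x)\in\partial\phi(\hat x).
\end{equation}
Let $N^*$ be the least $N$ for which some randomized algorithm, making at most $N$ calls anywhere in $\R^n$, returns an $\eps$-stationary point with probability at least $2/3$ on every instance satisfying 1--4.

With stochastic subgradients, $O(\eps^{-4})$ calls suffice \cite{DD}. This is optimal already for smooth functions \cite{ACDFSW}, so nonsmoothness does not affect the stochastic first order rate. Kungurtsev and Rinaldi \cite{KR} initiated the zero order theory of \eqref{eq:prob}. They used the smoothing estimator of \cite{DJWW} and retained the rate $\eps^{-4}$ with a dimension dependent constant; see also \cite{PK}. These analyses need a second moment bound on the estimator that does not deteriorate as the smoothing radius shrinks. Such a bound holds for Lipschitz samples, but it can fail in the simulation and bandit problems that motivate \cite{KR}. It is therefore natural to ask whether smoothing is still the right method for those problems, and whether nonsmoothness is still free.

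Several lower bounds have appeared recently. Li and Pan \cite{LP} show that weakly convex functions require $\Omega(\eps^{-4})$ exact subgradients. For smooth $f$, Xia and Yuan \cite{XY} prove the zero order bounds $\Omega(n\eps^{-4})$ with Lipschitz samples and $\Omega(n\eps^{-2})$ with exact values; see \cite{Zball} for bounded domains. For minimizing a convex function to accuracy $\eta$ in high dimension, Rajaraman and Han \cite{RH} prove that $\Omega(n^2\eta^{-4})$ independently noisy values are needed. Zhang et al.\ \cite{ZZQL} obtain $n\eta^{-2}$ for exact values, up to logarithms; see \cite{Ker} for deterministic methods. To our knowledge, the complexity of \eqref{eq:prob} under independent noise has remained open. Smoothing gives $O(n^2\eps^{-8})$. Smooth instances cannot force more than $n^2\eps^{-6}$, and this is also the order of the bound of \cite{RH} when it is rescaled to one proximal step.

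We close this gap, and do so for all noise moduli at once. Put
\begin{equation}\label{eq:rate}
\delta=\frac{\eps^2}{\rho L},\qquad \mathcal N=\frac{\rho\Delta}{\eps^4}\Big(nL^2+\frac{n^2\omega(\delta)^2}{\delta^2}\Big).
\end{equation}
Theorem~\ref{th:main} shows that $N^*$ is of order $\mathcal N$, up to a logarithm in the first term, provided that $\eps^2\lesssim\rho\Delta\le L^2$ and $n\gtrsim (L/\eps)^6+(L/\eps)^2\log\mathcal N$. Thus only the noise at the single scale $\delta$ matters, and randomized smoothing is optimal. For large $n$ and fixed $\sigma>0$ the main cases are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Noise & $\omega(s)$ & Order of $N^*$\\
\midrule
independent & $\sigma$ & $n^2\sigma^2L^2\rho^3\Delta\,\eps^{-8}$\\
common sample, variance linear in $s$ & $\sigma\sqrt s$ & $n^2\sigma^2L\rho^2\Delta\,\eps^{-6}$\\
common sample, mean square Lipschitz & $\sigma s$ & $n^2\sigma^2\rho\Delta\,\eps^{-4}$\\
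none & $0$ & $nL^2\rho\Delta\,\eps^{-4}$, up to $\log(L/\eps)$\\
\bottomrule
\end{tabular}
\end{center}
The class in the third line allows sample gradients of size $\sigma\sqrt n$, which explains the extra factor $n$ relative to \cite{XY}.

The upper bound is a combination of known arguments \cite{DD,FKM,Sh}; the lower bounds are our contribution. They use a chain of hidden stages, as in \cite{CDHS,ACDFSW}. Each stage is unlocked by estimating a fresh direction in a separate block of variables, as in \cite{XY}. To make that estimation expensive we use the hidden tube of \cite{RH}. The difficulty is that the tube has steep walls, so switching to a new tube at every stage would destroy weak convexity. A single tube must serve all the stages, and it must stay hidden although the algorithm enters it again and again. We show that, over the whole run, the queries inside the tube stay close to a subspace of small dimension. We also design the function so that each stage is exactly a Gaussian linear model, which lets us treat correlated noise. For exact values, we replace the tube by a maximum of random linear forms and track the norm of the posterior mean, two ideas used for convex functions in \cite{ZZQL}.

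Section~\ref{s:alg} gives the algorithm and the upper bound. Section~\ref{s:hard} constructs the hard functions, and Section~\ref{s:lower} proves the lower bounds and the main theorem. Section~\ref{s:concl} lists what remains open. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

\section{Two Point Estimate and Upper Bound}\label{s:alg}
Let $\nu=\delta/32$ and $f_\nu(x)=\E f(x+\nu b)$, with $b$ uniform in the unit ball. The function $f_\nu$ is differentiable, $L$-Lipschitz and $\rho$-weakly convex, and
\begin{equation}\label{eq:bias}
|f_\nu-f|\le \eps^2/(32\rho).
\end{equation}
To estimate its gradient at $x$, draw $e$ uniformly from the unit sphere, call the oracle at $(x+\nu e,x-\nu e)$, and set
\begin{equation}\label{eq:g}
g=\frac{n}{2\nu}(F-F')\,e .
\end{equation}

\begin{lemma}\label{lem:est}
We have $\E g=\nabla f_\nu(x)$ and $\E\|g\|^2\le V:=2nL^2+256\,n^2\omega(\delta)^2/\delta^2$.
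\end{lemma}
\begin{proof}
The first claim follows from the identity $\nabla f_\nu(x)=\frac n\nu\E[f(x+\nu e)e]$ of \cite{FKM} and the symmetry of $e$. For the second we use concentration on the sphere, as in \cite{Sh}. The map $e\mapsto f(x+\nu e)-f(x-\nu e)$ is odd and $2L\nu$-Lipschitz. For $n\ge2$, the Poincar\'e inequality on the sphere bounds its second moment by $4L^2\nu^2/(n-1)\le 8L^2\nu^2/n$. The last bound is trivial for $n=1$. Hence $\E(F-F')^2\le 8L^2\nu^2/n+\omega(2\nu)^2$, and $\omega(2\nu)\le\omega(\delta)$.
\end{proof}

Algorithm~\ref{alg} is the scheme of \cite{KR}, with \eqref{eq:g} as the estimator and a fixed smoothing radius. Here $\prox_{\alpha r}(x)$ is the minimizer of $r(y)+\|y-x\|^2/(2\alpha)$.

\begin{algorithm}[h]
\caption{Proximal two point method}\label{alg}
\textbf{Input:} $x_0=0$, \ $\alpha=\eps^2/(200\rho V)$, \ $N=\lceil 100\Delta/(\alpha\eps^2)\rceil$.\\
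\textbf{For} $t=0,\dots,N-1$: form $g_t$ by \eqref{eq:g} at $x_t$, and set $x_{t+1}=\prox_{\alpha r}(x_t-\alpha g_t)$.\\
\textbf{Return} $x_{t^*}$, with $t^*$ uniform in $\{0,\dots,N-1\}$.
\end{algorithm}

\begin{proposition}\label{pr:upper}
If $\eps^2\le\min\{\rho\Delta,L^2\}$, Algorithm~\ref{alg} makes at most $C\mathcal N$ calls and returns an $\eps$-stationary point with probability at least $2/3$.
\end{proposition}
\begin{proof}
The number of calls is immediate from the definitions. We follow \cite{DD}. Let $\mathcal M(x)=\min_y\{f_\nu(y)+r(y)+\rho\|y-x\|^2\}$, and let $\hat x_t$ be the minimizer for $x=x_t$. Its optimality condition can be written as
\[
\hat x_t=\prox_{\alpha r}\big(\hat x_t+2\alpha\rho(x_t-\hat x_t)-\alpha\nabla f_\nu(\hat x_t)\big).
\]
Note that $2\alpha\rho\le1$. Nonexpansiveness of the proximal map, Lemma~\ref{lem:est} and weak convexity give
\begin{align*}
\E_t\|x_{t+1}-\hat x_t\|^2&\le\E_t\big\|(1-2\alpha\rho)(x_t-\hat x_t)-\alpha(g_t-\nabla f_\nu(\hat x_t))\big\|^2\\
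&\le\big[(1-2\alpha\rho)^2+2\alpha\rho(1-2\alpha\rho)\big]\|x_t-\hat x_t\|^2+4\alpha^2V .
\end{align*}
The bracket equals $1-2\alpha\rho$. Using $\hat x_t$ as a trial point in $\mathcal M(x_{t+1})$, we obtain
\[
\E_t\mathcal M(x_{t+1})\le\mathcal M(x_t)-\tfrac\alpha2\|\nabla\mathcal M(x_t)\|^2+4\rho\alpha^2V.
\]
By \eqref{eq:bias}, $\mathcal M(0)-\inf\mathcal M\le2\Delta$. Summing over $t$ yields
\[
\E\|\nabla\mathcal M(x_{t^*})\|^2\le \frac{4\Delta}{\alpha N}+8\rho\alpha V\le\frac{\eps^2}{12},
\]
so $\|\nabla\mathcal M(x_{t^*})\|\le\eps/2$ with probability at least $2/3$.

Finally, the objectives defining $\mathcal M(x)$ and $\phi_{1/2\rho}(x)$ are $\rho$-strongly convex and differ by at most $\eps^2/(32\rho)$. Adding their quadratic growth inequalities shows that their minimizers are within $\eps/(4\rho)$ of each other. By \eqref{eq:moreau}, $\|\nabla\mathcal M-\nabla\phi_{1/2\rho}\|\le\eps/2$ everywhere.
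\end{proof}

\section{Construction of the Hard Functions}\label{s:hard}
From now on $r=0$. We work in units in which $\rho$ and $\eps$ are absolute constants, and rescale at the end. Fix positive integers $T$, the number of stages, and $\kappa$, the steepness. Put $d=\lfloor n/3\rfloor$ and $m=\lfloor d/T\rfloor$, and assume $m\ge1$. A point $x\in\R^n$ has blocks
\[
z=(z_1,\dots,z_T)\in(\R^m)^T,\qquad y\in\R^d,\qquad w\in\R^d,
\]
and any remaining coordinates are unused.

We fix two $C^\infty$ functions on $\R$. The first, $\psi$, is nonincreasing, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. The second, $\eta$, is convex, vanishes on $(-\infty,\frac12]$, is affine on $[3,\infty)$, and has $\eta'(1)\ge2$ and $\eta''\ge1$ on $[1,2]$. For a vector $p$ of any dimension let
\begin{gather*}
\chi(p)=\psi(\|p\|),\qquad s(p)=\chi(p)\,p,\qquad h(p)=\eta(\|p\|),\\
B(p)=\eta'(\|p\|)-\eta'(3),\qquad D(p)=\sqrt{1+\|p\|^2}.
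\end{gather*}
Their first and second derivatives are bounded in operator norm by an absolute constant. We will use the following facts.
\begin{itemize}
\item $\chi$ and $B$ are bounded, $\|s\|\le2$, $h$ is convex and nonnegative, and $B(p)=0$ for $\|p\|\ge3$.
\item The gradients of $h,B,D$ are nonnegative multiples of $p$, and $\|\nabla h(p)\|\ge2$ for $\|p\|\ge1$.
\item On the \emph{shell} $1\le\|p\|\le2$ we have $\nabla^2h\succeq I$ and $\|\nabla B\|\ge1$. Off the shell, the derivatives of $\chi$ and the second derivative of $s$ vanish.
\end{itemize}
We also put $k(\cdot)=1-\psi(8\,\cdot)$. This function is nondecreasing, vanishes on $(-\infty,\frac18]$ and equals $1$ on $[\frac14,\infty)$.

Let $v_1,\dots,v_T$ be independent and uniform on the sphere of radius $5$ in $\R^m$. Define
\[
\theta_t=\tfrac\pi2\chi(z_t-v_t),\qquad \lambda_t(z)=\cos^2\theta_t\prod_{i<t}\sin^2\theta_i .
\]
The weights $\lambda_t$ are a smooth indicator of the first block $z_t$ that is not near its target $v_t$. Their derivatives are bounded independently of $T$.

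\begin{lemma}\label{lem:weights}
We have $\sum_t\lambda_t\le1$, and $\sum_t(|\lambda_t'|+|\lambda_t''|)\le C$ along every unit speed line. Consequently, if functions $g_1,\dots,g_T$ and their first two derivatives are bounded by an absolute constant, then so are $\sum_t\lambda_tg_t$ and its first two derivatives.
\end{lemma}
\begin{proof}
Consider the unit vector $\Psi=\bigotimes_{t}(\cos\theta_t,\sin\theta_t)$. Let $P_t$ project onto the coordinates whose first cosine factor is in position $t$. These projections have mutually orthogonal ranges, and $\lambda_t=\|P_t\Psi\|^2$. Let $\Psi^t$ be obtained from $\Psi$ by replacing factor $t$ by $(-\sin\theta_t,\cos\theta_t)$, and $\Psi^{it}$ by doing so for both $i$ and $t$. The vectors $\Psi,\Psi^t,\Psi^{it}$ ($i<t$) are orthonormal, and
\[
\Psi'=\sum_t\theta_t'\Psi^t,\qquad
\Psi''=\sum_t\theta_t''\Psi^t-\sum_t(\theta_t')^2\,\Psi+2\sum_{i<t}\theta_i'\theta_t'\Psi^{it}.
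\]
Since $\theta_t$ depends only on $z_t$, we have $\sum_t((\theta_t')^2+|\theta_t''|)\le C$. Hence $\|\Psi'\|,\|\Psi''\|\le C$. By Cauchy--Schwarz, $\sum_t|\lambda_t'|\le2\|\Psi'\|$ and $\sum_t|\lambda_t''|\le2\|\Psi'\|^2+2\|\Psi''\|$. The last claim follows from the product rule.
\end{proof}

Given vectors $u_1,\dots,u_T\in\R^d$, put $Q_t(z_t)=D(z_t-v_t)-D(z_t)-5\in[-10,0]$ and
\[
\Lambda(z,y)=\sum_{t=1}^T\big(D(z_t)+A_1B(z_t-v_t)\big)+\sum_{t=1}^T\lambda_t(z)\,k(\ip{u_t}{s(y)})\,Q_t(z_t).
\]
The vector $u_t$ acts as a key: block $z_t$ is drawn toward $v_t$ from afar only when $y$ is correlated with $u_t$. The two families below differ in how they lead $y$ to the current key. The absolute constants $A_1,A_2,A_3$ are chosen in Lemma~\ref{lem:geom}.

\medskip\noindent\textbf{Family I (noisy values).} Let $u_t\sim N(0,I/d)$, and let $W\in\R^{d\times d}$ have $N(0,1/d)$ entries, all independent of each other and of the $v_t$. Set
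\begin{gather*}
G(z,y)=\sum_t\lambda_t(z)\ip{u_t}{s(y)},\qquad \Phi(z,y,p)=A_2h(p)-\chi(p)G(z,y),\\
f(x)=\Lambda(z,y)+A_3\kappa h(y)+\Phi(z,y,p(x)),\qquad p(x)=\kappa\big(w-Ws(y)\big).
\end{gather*}
The term $G$ is visible only in the \emph{tube} $\{\|p(x)\|<2\}$. We call the parameters \emph{regular} if $\|W\|_{\rm op}\le3$ and $\frac12\le\|u_t\|^2\le4$ for all $t$.

\medskip\noindent\textbf{Family II (exact values).} Let $a_{t,i}\sim N(0,I/d)$, for $t\le T$ and $i\le\kappa^2$, be independent of each other and of the $v_t$. Set $u_t=\kappa^{-1}\sum_ia_{t,i}$ and
\[
f(x)=\Lambda(z,y)+A_3\kappa h(y)+\max\Big\{0,\ \max_{t,i}\Big[\frac{4\lambda_t(z)-2}5-\kappa\ip{a_{t,i}}{s(y)}\Big]\Big\}.
\]
We call the parameters \emph{regular} if $\|a_{t,i}\|\le2$ and $|\kappa\ip{a_{t,i}}{u_j}-\mathbf 1_{t=j}|\le\frac1{10}$ for all $t,i,j$. The average over $i$ of $\kappa a_{j,i}$ is $u_j$, so regularity implies $0.9\le\|u_j\|^2\le1.1$.

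\begin{lemma}\label{lem:geom}
There are absolute constants $A_1,A_2,A_3,C_0\ge1$ such that the following holds in both families whenever the parameters are regular.
\begin{enumerate}
\item[(a)] $f$ is $C_0$-weakly convex and $C_0(\sqrt T+\kappa)$-Lipschitz, and $f(0)-\inf f\le C_0T$. In Family I, also $\|\nabla^2f\|_{\rm op}\le C_0\kappa^2$.
\item[(b)] If some $g\in\partial f(x)$ has $\|g\|\le\frac1{10}$, then $\|z_T-v_T\|<1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We choose $A_1$ and $A_2$ large, and then $A_3$ large.

(a) By Lemma~\ref{lem:weights}, $G$ and the second sum in $\Lambda$ are bounded by $C$, together with their first two derivatives. The first sum in $\Lambda$ is block separable. Thus $\|\nabla\Lambda\|\le C\sqrt T$ and $\|\nabla^2\Lambda\|_{\rm op}\le C$. The Lipschitz bound and the upper bound on the Hessian follow from the chain rule. The gap bound follows from $f(0)\le T+1$ and $f\ge-CT$.

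For weak convexity in Family I, take a direction $(a,b)$, with $a$ in the $(z,y)$ variables and $b$ in the $p$ variable. The second derivative of $\Phi$ in this direction is
\[
A_2\nabla^2h[b,b]-G\,\nabla^2\chi[b,b]-2\ip{\nabla\chi}{b}\ip{\nabla G}{a}-\chi\nabla^2G[a,a].
\]
The two middle terms vanish unless $p$ is in the shell, where the first term is at least $A_2\|b\|^2$. For large $A_2$ the expression is therefore at least $-C\|a\|^2$, whatever the size of $b$. Substituting $p=p(x)$ produces one more term, in which $\nabla_p\Phi$ is paired with the second derivative of $-\kappa Ws(y)$. As $\|\nabla_p\Phi\|\le C$, this is a quadratic form in the $y$ direction of norm at most $C\kappa$. It vanishes unless $y$ is in the shell, where $A_3\kappa\nabla^2h(y)$ dominates it.

In Family II the same domination shows that each piece of the maximum, added to $A_3\kappa h(y)$, is $C$-weakly convex. A maximum of $C$-weakly convex functions is $C$-weakly convex.

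(b) In Family II, $g$ is the gradient of the smooth part plus a convex combination of gradients of pieces. So in both families
\[
\|g_{z_t}-A_1\nabla B(z_t-v_t)\|\le C,\qquad \|g_y-A_3\kappa\nabla h(y)\|\le C\kappa,
\]
where the first constant does not depend on $A_1$ and the second does not depend on $A_3$. In Family I we also have $g_w=\kappa(A_2\nabla h(p)-G\nabla\chi(p))$. For large $A_1,A_2,A_3$, the bound $\|g\|\le\frac1{10}$ thus forces
\[
\|z_t-v_t\|\notin[1,2]\ \text{ for all }t,\qquad \|y\|<1,\qquad\text{and, in Family I, }\ \|p(x)\|<1 .
\]
Suppose the conclusion fails, and let $j$ be the first index with $\|z_j-v_j\|>2$. In a neighborhood of $x$ we have $\lambda_j=1$, $\lambda_t=0$ for $t\ne j$, and $s(y)=y$. We claim that $\ip{u_j}{y}>\frac14$. Assume the contrary.

In Family I, $\chi(p)=1$ near $x$, and so
\[
g_y+W^\top g_w=-(1-k'Q_j)\,u_j+A_3\kappa\nabla h(y),\qquad 1-k'Q_j\ge1 .
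\]
The left side has norm at most $\frac4{10}$. If $\|y\|\le\frac12$, then $\nabla h(y)=0$ and the right side has norm at least $\|u_j\|>\frac12$. Otherwise $\ip{u_j}{y/\|y\|}\le\frac12$. The distance from $u_j$ to the ray through $y$ is then at least $(\|u_j\|^2-\frac14)^{1/2}\ge\frac12$, so the right side again has norm at least $\frac12$. Both cases are impossible.

In Family II, $g_y=k'Q_ju_j+g'$, where $g'$ is a subgradient at $y$ of the convex function
\[
H(y)=A_3\kappa h(y)+\max\Big\{0,\ \max_i\big[\tfrac25-\kappa\ip{a_{j,i}}y\big],\ \max_{t\ne j,\,i}\big[-\tfrac25-\kappa\ip{a_{t,i}}y\big]\Big\}.
\]
Let $y^*=0.45\,u_j$. Regularity gives $\|y^*\|\le\frac12$, $H(y^*)=0$ and $\ip{u_j}{y^*}\ge\frac25$. Averaging over $i$ gives $H(y)\ge\frac25-\ip{u_j}y\ge0.15$. Since $k'Q_j\le0$ and $\ip{u_j}{y-y^*}<0$, we obtain $\ip{g_y}{y-y^*}\ge0.15$. This is impossible because $\|y-y^*\|<1.5$.

The claim is proved, so $k(\ip{u_j}y)=1$ and $g_{z_j}=\nabla D(z_j-v_j)+A_1\nabla B(z_j-v_j)$. Both terms point in the same direction, and the first has norm at least $2/\sqrt5$. This contradicts $\|g\|\le\frac1{10}$.
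\end{proof}

\section{Lower Bounds for Derivative Free Algorithms}\label{s:lower}
In Family II a call returns the two exact values. In Family I we fix $\tau>0$, put $\ell(x,x')=\min\{1,\kappa\|x-x'\|\}$, and let a call return
\begin{equation}\label{eq:canon}
Y^+=f(x)+f(x')+\tau\xi^+,\qquad Y^-=\frac{f(x)-f(x')}{\ell(x,x')}+\tau\xi^- ,
\end{equation}
with fresh independent standard normal variables $\xi^\pm$ and the convention $0/0=0$. The oracles in Theorem~\ref{th:main} will be simulated from this one.

Consider an algorithm that makes $N$ calls and then outputs a point. We condition on its internal randomness, so that it is deterministic. Until the end of Proposition~\ref{pr:lower} we assume, for a large absolute constant $C_1$ and a small one $c_1$, that
\begin{equation}\label{eq:dim}
d\ge C_1(T+\kappa^2)\log\big(2\kappa T(N+1)\big)
\end{equation}
and
\begin{equation}\label{eq:budget}
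\begin{cases}
N\le c_1Td^2\kappa^2\tau^2\ \text{ and }\ d\ge T\kappa^4&\text{in Family I},\\
N\le c_1Td\kappa^2/\log(2\kappa)&\text{in Family II}.
\end{cases}
\end{equation}

We first show that the algorithm explores few directions of the tube. To a run in Family I we attach a subspace $S\subseteq\R^d$, initially $\{0\}$. The queried points are processed in order. Whenever a point lies in the tube and $\dist(s(y),S)>10/\kappa$, we add $s(y)$ to the span. After this update,
\begin{equation}\label{eq:S}
\dist(s(y),S)\le10/\kappa\quad\text{for every point queried so far that lies in the tube.}
\end{equation}
Let $K=\lceil10^{-5}d\rceil$.

\begin{lemma}\label{lem:tube}
In Family I, the probability that the parameters are regular and $\dim S$ reaches $K$ is at most $1/20$.
\end{lemma}
\begin{proof}
Fix all $v_t$, and all $u_t$ with $\|u_t\|\le2$. The matrix $W$ remains Gaussian. Let $Y\in\R^{2N}$ be the list of answers and $q(Y|W)$ its density.

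We have $\nabla_Wf(x)=-\kappa\,\nabla_p\Phi\; s(y)^\top$, whose Frobenius norm is at most $C\kappa$. The maps $\nabla_p\Phi$ and $s$ are bounded and $C$-Lipschitz, and $p(x)$ is $C\kappa(1+\|W\|_{\rm op})$-Lipschitz. Therefore
\[
\|\nabla_Wf(x)-\nabla_Wf(x')\|_F\le C\kappa(1+\|W\|_{\rm op})\,\ell(x,x').
\]
Thus each of the two means in \eqref{eq:canon} has $W$-gradient of norm at most $C\kappa(1+\|W\|_{\rm op})$. For fixed $Y$ the queried points are fixed, so $\nabla_W\log q$ is the sum of these gradients multiplied by the corresponding $\xi^\pm/\tau$. Given $W$, the summands are martingale differences. Since $\E\|W\|_{\rm op}^2\le C$, we get
\[
\E\|\nabla_W\log q\|_F^2\le CN\kappa^2/\tau^2.
\]

For a positive smooth function $q$ of independent $N(0,1/d)$ variables, the logarithmic Sobolev inequality \cite{Gross} states that
\[
\E[q\log q]-\E q\,\log\E q\le\frac1{2d}\E\frac{\|\nabla q\|^2}{q}.
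\]
We apply it to $q(Y|\cdot)$ and integrate over $Y$, as in \cite{ALPC}. By \eqref{eq:budget}, the mutual information satisfies
\begin{equation}\label{eq:info}
I(W;Y)\le\frac{CN\kappa^2}{d\tau^2}\le Cc_1T\kappa^4d\le Cc_1d^2 .
\end{equation}

Let $\mathcal E$ be the event that some $K$ queried points, listed in some order, all lie in the tube, with each $s(y)$ at distance more than $10/\kappa$ from the span of the preceding ones. It occurs if $\dim S$ reaches $K$. We bound its probability when $W$ and $Y$ are made independent, so that the points are fixed. Given the action of $W$ on the preceding span, the next vector $Ws(y)$ is Gaussian with covariance $\gamma^2I/d$ for some $\gamma>10/\kappa$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. Multiplying the largest value of the density by the volume, we find that $\|w-Ws(y)\|<2/\kappa$ has probability at most $(\sqrt e/5)^d\le e^{-d}$.

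Under the product law, $\mathcal E$ therefore has probability at most $(2Ne^{-d})^K\le e^{-Kd/2}$, by \eqref{eq:dim}. The data processing inequality gives $I(W;Y)\ge\Prob(\mathcal E)Kd/2-\log2$. With \eqref{eq:info}, we conclude that $\Prob(\mathcal E)\le Cc_1+C/d^2\le1/20$.
\end{proof}

Next we divide the run into stages. Let $f^j$ be obtained from $f$ by replacing $\theta_t$, $B(z_t-v_t)$ and $k(\ip{u_t}{s(y)})$ by zero for all $t\ge j$. In Family II we also delete the pieces with $t>j$. The function $f^j$ involves no $v_t$ with $t\ge j$, and no $u_t$ or $a_{t,i}$ with $t>j$.

Call a point \emph{$j$-safe} if $\|z_t-v_t\|\ge3$ for all $t\ge j$ and, in Family II, $\kappa|\ip{a_{t,i}}{s(y)}|\le\frac25$ for all $t>j$ and all $i$. At such a point $\lambda_t=0$ for $t>j$. Consequently
\begin{equation}\label{eq:agree}
f(x)=f^j(x)\quad\text{if $x$ is $j$-safe and }\ip{u_j}{s(y)}\le\tfrac18 .
\end{equation}

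The \emph{staged run} uses the same parameters and noise variables as the true run. It starts in stage $j=1$ and handles each call as follows.
\begin{enumerate}
\item In Family I, update $S$, and \emph{halt} if $\dim S\ge K$.
\item If one of the two points has $\ip{u_j}{s(y)}>\frac18$, declare stage $j$ \emph{completed}. If $j=T$, stop. Otherwise increase $j$ by one and repeat this test on the same call.
\item Answer the call with $f^j$ in place of $f$.
\end{enumerate}
The \emph{points of stage $j$} are the points tested against $u_j$, together with the output if it is produced during stage $j$.

\begin{lemma}\label{lem:safe}
With probability at least $9/10$, the parameters are regular and, for every $j$, all points of stage $j$ are $j$-safe.
\end{lemma}
\begin{proof}
In Family I, regularity fails with probability at most $CTe^{-cd}$, by the standard tail bounds for norms of Gaussian vectors and matrices. In Family II, $\|a_{t,i}\|^2$ is within $\frac1{20}$ of $1$ except with probability $2e^{-cd}$. Given $a_{t,i}$, the variable $\kappa\ip{a_{t,i}}{u_j}-\mathbf 1_{t=j}\|a_{t,i}\|^2$ is a centered Gaussian of variance at most $\kappa^2\|a_{t,i}\|^2/d$. So regularity fails with probability at most $CT^2\kappa^2e^{-cd/\kappa^2}$.

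For each $t$, the points of stages $1,\dots,t$ number at most $2N+1$, and they are determined without using $v_t$ or any $a_{t+1,i}$. For fixed $z_t$, the inequality $\|z_t-v_t\|<3$ implies $\ip{z_t}{v_t}>4\|z_t\|$. This defines a spherical cap of measure at most $e^{-m/4}$. For fixed $y$, the inequality $\kappa|\ip{a_{t+1,i}}{s(y)}|>\frac25$ has probability at most $2e^{-d/(50\kappa^2)}$. A union bound and \eqref{eq:dim} finish the proof.
\end{proof}

For a small absolute constant $c_2$, put
\[
M=\lfloor c_2d^2\kappa^2\tau^2\rfloor\ \text{ in Family I},\qquad M=\lfloor c_2d\kappa^2/\log(2\kappa)\rfloor\ \text{ in Family II}.
\]
A stage is \emph{short} if it is completed after at most $M$ calls have been answered in it.

\begin{lemma}\label{lem:stage}
For each $j$, the probability that the parameters are regular and stage $j$ is short is at most $1/20$.
\end{lemma}
\begin{proof}
Condition on the history up to the start of stage $j$ and on all parameters with index less than $j$. In Family I condition also on $W$, with $\|W\|_{\rm op}\le3$. The vector $u=u_j$, and in Family II the vectors $a_i=a_{j,i}$, still have their original law.

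Continue the run with $f^j$ for $M$ calls, omitting the test in step 2 but keeping step 1. If the run halts or the algorithm stops, no further observations are made. Stage $j$ can be short only if one of the first $M+1$ calls of this continuation contains a point with $\ip u{s(y)}>\frac18$.

Let $\bar u_l$ be the conditional mean of $u$ given the observations from the first $l$ calls. In Family II we include some extra observations, specified below. We will prove that
\begin{align}
&\Prob\big(\ip{u-\bar u_l}{e}>\gamma\mid\text{first $l$ calls}\big)\le \exp(-d\gamma^2/2)\quad\text{for }\|e\|\le1,\ \gamma>0,\label{eq:subg}\\
&\E\|\bar u_M\|^2\le3\cdot10^{-5}.\label{eq:energy}
\end{align}
These two bounds imply the lemma. Indeed, by \eqref{eq:energy} and Doob's inequality, $\max_{l\le M}\|\bar u_l\|\le\frac1{32}$ except with probability $0.031$. Each call is determined by the earlier observations, and $\|s(y)\|\le2$. So by \eqref{eq:subg}, except with probability $2Ne^{-d/2048}\le0.01$, both points of call $l+1$ satisfy $\ip{u-\bar u_l}{s(y)}\le\frac1{16}$ for every $l\le M$. Outside these two events all the points have $\ip u{s(y)}\le\frac18$.

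\smallskip\noindent\emph{Family I.} Up to a known function, $f^j(x)$ equals $-\ip u{\zeta(x)s(y)}$, where
\[
\zeta(x)=\chi(p(x))\Big(1-\sum_{t<j}\lambda_t(z)\Big)\in[0,1].
\]
The function $\zeta$ is known and vanishes outside the tube. It is $C\kappa$-Lipschitz by Lemma~\ref{lem:weights}. Each call thus gives two linear measurements of $u$, with independent $N(0,\tau^2)$ errors, along the vectors
\[
b^+=\zeta(x)s(y)+\zeta(x')s(y'),\qquad b^-=\frac{\zeta(x)s(y)-\zeta(x')s(y')}{\ell(x,x')} .
\]
The conditional law of $u$ is Gaussian with covariance $(dI+J)^{-1}$, where $J=\tau^{-2}\sum bb^\top$ is summed over the measurements made so far. This gives \eqref{eq:subg}.

We claim that $\dist(b^\pm,S)\le C/\kappa$. By \eqref{eq:S}, this holds for $b^+$, and for $b^-$ when $\ell=1$. Suppose $0<\ell<1$. If $\zeta(x)=\zeta(x')=0$, then $b^-=0$. Otherwise, by symmetry, we may assume that $x$ is in the tube, and we write
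\[
\kappa\|x-x'\|\,b^-=\big(\zeta(x)-\zeta(x')\big)s(y)+\zeta(x')\big(s(y)-s(y')\big).
\]
The first term is within $C\kappa\|x-x'\|\cdot10/\kappa$ of $S$, and the second has norm at most $C\|x-x'\|$. The claim follows.

Now take $S$ and $J$ at the last answered call, so that $\dim S\le K-1\le10^{-5}d$. The matrix $J(dI+J)^{-1}$ is bounded above by both $I$ and $J/d$. Using the first bound on $S$ and the second on $S^\perp$, we obtain
\[
\tr\big(J(dI+J)^{-1}\big)\le10^{-5}d+\frac{CM}{d\kappa^2\tau^2}.
\]
By the law of total variance,
\[
\E\|\bar u_M\|^2=1-\E\tr(dI+J)^{-1}=\frac1d\,\E\tr\big(J(dI+J)^{-1}\big)\le10^{-5}+Cc_2 .
\]
This proves \eqref{eq:energy} for small $c_2$.

\smallskip\noindent\emph{Family II.} The value $f^j(x)$ is a known function of $x$ and of $\min_i\ip{a_i}{s(y)}$. For each queried point we observe this minimum and the smallest index attaining it. If the algorithm stops early, we pad with queries at $y=0$. Write $A=(a_1,\dots,a_{\kappa^2})$, and let $\mathbf i$ be the sequence of the $2l$ indices observed in $l$ calls. It has at most $\kappa^{4l}$ possible values.

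For a fixed sequence $\iota$, consider the auxiliary run in which the minimum at the $e$-th queried point is replaced by $\ip{a_{\iota_e}}{s(y)}$. Its record $\mathcal H_\iota$ consists of $2l$ adaptive linear measurements of $A$, each involving a single block. Given $\mathcal H_\iota$, the vector $A$ is Gaussian on an affine subspace, with covariance $I/d$ along it and with independent blocks. Its mean $A_\iota$ is the projection of $A$ onto the span of the measurement vectors. By Gram--Schmidt, $d\|A_\iota\|^2$ is stochastically dominated by a $\chi^2$ variable with $2l$ degrees of freedom. Hence $\E\exp(d\|A_\iota\|^2/4)\le2^{l}$.

The event $\{\mathbf i=\iota\}$ says that, at each point of the auxiliary run, every other block has $\ip{a_i}{s(y)}$ at least as large as the recorded value, strictly so for smaller indices. Given $\mathcal H_\iota$, this is a product of convex constraints on the blocks. Let $q_\iota$ be its conditional probability. On this event the two runs coincide. The conditional law of $A$ given the actual observations is therefore the Gaussian above, restricted to a product of convex sets. Denote its mean by $\bar A=(\bar a_i)$.

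By the Brascamp--Lieb inequality \cite{BL}, a Gaussian of covariance $I/d$ restricted to a convex set has covariance at most $I/d$. The same holds for its exponential tilts, which are measures of the same form. So the log-Laplace transform of every unit linear functional has second derivative at most $1/d$. Since $\ip ue=\ip{A}{\kappa^{-1}(e,\dots,e)}$ and $\|\kappa^{-1}(e,\dots,e)\|=\|e\|$, Chernoff's bound gives \eqref{eq:subg}.

For any vector $b$, Jensen's inequality gives $\exp\ip b{\bar A-A_{\mathbf i}}\le\exp(\|b\|^2/2d)/q_{\mathbf i}$. Taking $b=d(\bar A-A_{\mathbf i})$ yields $d\|\bar A-A_{\mathbf i}\|^2\le2\log(1/q_{\mathbf i})$. Summing over the possible values of $\mathbf i$, we also have
\[
\E[1/q_{\mathbf i}]\le\kappa^{4l},\qquad \E\exp(d\|A_{\mathbf i}\|^2/4)\le2^l\kappa^{4l}.
\]
Another application of Jensen's inequality shows that $\E\|\bar A\|^2\le Cl\log(2\kappa)/d$. Finally, the blocks are conditionally independent, so $\E\ip{\bar a_i}{\bar a_{i'}}=\E\ip{a_i}{a_{i'}}=0$ for $i\ne i'$. For $l=M$ we conclude that
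\[
\E\|\bar u_M\|^2=\kappa^{-2}\,\E\|\bar A\|^2\le Cc_2,
\]
which proves \eqref{eq:energy} for small $c_2$.
\end{proof}

The costs of the stages can now be added.

\begin{proposition}\label{pr:lower}
Under \eqref{eq:dim} and \eqref{eq:budget}, for every randomized algorithm making $N$ calls there are regular parameters for which its output satisfies $\|z_T-v_T\|\ge3$ with probability at least $3/4$.
\end{proposition}
\begin{proof}
Take $c_1\le c_2/2$, so that $N<T(M+1)/2$. If all $T$ stages are completed, more than half of them are short. By Lemma~\ref{lem:stage} and Markov's inequality, this happens together with regularity with probability at most $1/10$.

On the event of Lemma~\ref{lem:safe}, \eqref{eq:agree} shows by induction that the staged run agrees with the true run for as long as it lasts. The probability that this event holds and the staged run halts is thus at most $1/20$, by Lemma~\ref{lem:tube}. If the event holds and the staged run neither halts nor completes stage $T$, then the true output is a $j$-safe point for some $j\le T$.

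So, with probability at least $1-\frac1{10}-\frac1{10}-\frac1{20}=\frac34$, the parameters are regular and the output has $\|z_T-v_T\|\ge3$. We average over the internal randomness of the algorithm and then fix the parameters.
\end{proof}

It remains to restore the units. Recall $\delta$ and $\mathcal N$ from \eqref{eq:rate}.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ with the following property. Let $\omega$ be any noise modulus, and suppose that
\[
C\eps^2\le\rho\Delta\le L^2,\qquad n\ge C(L/\eps)^2\log\mathcal N,\qquad n\ge(L/\eps)^6 .
\]
Then
\[
c\,\frac{\rho\Delta}{\eps^4}\Big(\frac{nL^2}{\log(L/\eps)}+\frac{n^2\omega(\delta)^2}{\delta^2}\Big)\ \le\ N^*\ \le\ C\,\frac{\rho\Delta}{\eps^4}\Big(nL^2+\frac{n^2\omega(\delta)^2}{\delta^2}\Big).
\]
The lower bound holds already for $r=0$. Its first term holds for exact values and does not need the condition $n\ge(L/\eps)^6$. Its second term holds for $F(x,\xi)=f(x)+\xi(x)$, with $\xi$ a Gaussian field of known law. For $\omega\equiv\sqrt2\sigma$ the second term also holds for independent $N(0,\sigma^2)$ errors, and it then reads $c\,n^2\sigma^2L^2\rho^3\Delta/\eps^8$.
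\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{pr:upper}. For the lower bound, set
\[
R=\frac{10C_0\eps}{\rho},\qquad \kappa=\Big\lfloor\frac{L}{20C_0\eps}\Big\rfloor,\qquad T=\Big\lfloor\frac{\rho\Delta}{400C_0^2\eps^2}\Big\rfloor,\qquad \tilde f(x)=10\eps R\,f(x/R).
\]
For large $C$ we have $\kappa,T\ge1$, and \eqref{eq:dim} holds for every $N\le\mathcal N$. The condition $n\ge(L/\eps)^6$ gives $d\ge T\kappa^4$.

Let the parameters be regular. By Lemma~\ref{lem:geom}(a), $\tilde f$ is $\rho$-weakly convex and $L$-Lipschitz, with initial gap at most $\Delta$. Suppose $x$ is $\eps$-stationary for $\tilde f$. By \eqref{eq:moreau}, $f$ has a subgradient of norm at most $\frac1{10}$ at $\hat x/R$, and $\|x-\hat x\|/R\le1$. By Lemma~\ref{lem:geom}(b), the point $x/R$ satisfies $\|z_T-v_T\|<2$. Proposition~\ref{pr:lower} therefore rules out success with probability $2/3$ within the budget \eqref{eq:budget}.

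The exact oracle satisfies \eqref{eq:oracle} for every $\omega$. For Family II the budget is
\[
\frac{c_1Td\kappa^2}{\log(2\kappa)}\ge\frac{c\,\rho\Delta\, nL^2}{\eps^4\log(L/\eps)},
\]
which gives the first term.

For the second term we may assume $\omega(\delta)>0$. Let $\xi$ be the centered Gaussian field with covariance $\frac12\omega(\delta)^2\exp(-\|x-x'\|^2/\delta^2)$. For two points at distance $t$,
\[
\operatorname{Var}\big(\xi(x)-\xi(x')\big)=\omega(\delta)^2\big(1-e^{-t^2/\delta^2}\big)\le\omega(\delta)^2\min\{1,t^2/\delta^2\}\le\omega(t)^2,
\]
where the last step uses hypothesis 4. Hence the oracle $\tilde f+\xi$ satisfies \eqref{eq:oracle}. The sum and the difference of its two errors are independent Gaussians. Their variances are known functions of $t$, and are at least
\[
\omega(\delta)^2\qquad\text{and}\qquad\tfrac12\,\omega(\delta)^2\min\{1,t^2/\delta^2\},
\]
respectively. The same is true of independent $N(0,\sigma^2)$ errors when $\omega\equiv\sqrt2\sigma$.

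Now call \eqref{eq:canon} at $(x/R,x'/R)$ with $\tau=\omega(\delta)/(20\eps R)$. Then $10\eps R\,Y^+$ and $10\eps R\,\ell\,Y^-$ equal $\tilde f(x)\pm\tilde f(x')$ plus independent Gaussian errors of variances
\[
\tfrac14\,\omega(\delta)^2\qquad\text{and}\qquad\tfrac14\,\omega(\delta)^2\min\{1,\kappa^2t^2/R^2\}.
\]
Since $\kappa/R\le1/\delta$, these are no larger than the variances above. Adding independent Gaussian noise thus simulates either oracle exactly, with one call to \eqref{eq:canon} per call. Since also $\kappa/R\ge c/\delta$, the budget for Family I is
\[
c_1Td^2\kappa^2\tau^2\ge c\,\frac{\rho\Delta}{\eps^4}\cdot\frac{n^2\omega(\delta)^2}{\delta^2}.
\]
The larger of the two lower bounds is at least half their sum.
\end{proof}

\begin{remark}[The cost of nonsmoothness]
Suppose that $\nabla f$ is also required to be $\beta$-Lipschitz, with $\beta\ge\rho$. The upper bound and the second term of the lower bound then hold with
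\[
\delta=\max\big\{\eps^2/(\rho L),\ \eps/\sqrt{\rho\beta}\big\}.
\]
Indeed, \eqref{eq:bias} remains true because $|f_\nu-f|\le\min\{L\nu,\beta\nu^2/2\}$. For the lower bound, take $\kappa=\lfloor\min\{L/(20C_0\eps),\sqrt{\beta/\rho}\}\rfloor$. Lemma~\ref{lem:geom}(a) gives $\|\nabla^2\tilde f\|_{\rm op}\le\rho\kappa^2\le\beta$, and we still have $c/\delta\le\kappa/R\le1/\delta$. For independent noise and large $n$, the complexity is therefore of order
\[
\frac{n^2\sigma^2\rho^2\Delta}{\eps^6}\,\min\Big\{\beta,\ \frac{\rho L^2}{\eps^2}\Big\}.
\]
\end{remark}

\section{Conclusion}\label{s:concl}
We have characterized the high dimensional complexity of zero order weakly convex composite optimization for every noise modulus. The smoothing approach of \cite{KR}, with a symmetric estimator and a radius of order $\eps^2/(\rho L)$, is optimal up to a constant when the noise term dominates, and up to a logarithm otherwise. Under independent noise, nonsmoothness raises the complexity from $n^2\eps^{-6}$ to $n^2\eps^{-8}$, although it leaves the stochastic first order rate unchanged.

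Some restriction on the dimension is unavoidable. For $r=0$, solving each proximal subproblem by a convex bandit method \cite{AFHKR} costs $\mathrm{poly}(n)\,\eps^{-6}$ calls in total, up to logarithms. We have not determined the dimension at which the transition occurs. The theorem also leaves open the case $\Delta>L^2/\rho$, where it gives the lower bound only with $\Delta$ replaced by $L^2/\rho$, and the case of correlated noise with more than two evaluations per sample.

\begin{thebibliography}{99}
\bibitem{AFHKR} A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin. Stochastic convex optimization with bandit feedback. \emph{SIAM J. Optim.}, 23:213--240, 2013.
\bibitem{ALPC} E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade. A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. In \emph{Proc. IEEE ISIT}, 2019.
\bibitem{ACDFSW} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199:165--214, 2023.
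\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.
\bibitem{DD} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 29:207--239, 2019.
\bibitem{DJWW} J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. \emph{IEEE Trans. Inform. Theory}, 61:2788--2806, 2015.
\bibitem{FKM} A. D. Flaxman, A. T. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In \emph{Proc. SODA}, 2005.
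\bibitem{GY} P. Glasserman and D. D. Yao. Some guidelines and guarantees for common random numbers. \emph{Management Sci.}, 38:884--908, 1992.
\bibitem{Gross} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97:1061--1083, 1975.
\bibitem{Ker} P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.
\bibitem{KR} V. Kungurtsev and F. Rinaldi. Zero order stochastic weakly convex composite optimization. arXiv:2002.08083, 2020.
\bibitem{LY} P. L'Ecuyer and G. Yin. Budget-dependent convergence rate of stochastic approximation. \emph{SIAM J. Optim.}, 8:217--247, 1998.
\bibitem{LP} J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.
\bibitem{PK} S. Pougkakiotis and D. S. Kalogerias. A zeroth-order proximal stochastic gradient method for weakly convex stochastic optimization. arXiv:2205.01633, 2022.
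\bibitem{RH} N. Rajaraman and Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
\bibitem{Sh} O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. \emph{J. Mach. Learn. Res.}, 18(52):1--11, 2017.
\bibitem{XY} Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
\bibitem{Zball} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.
\bibitem{ZZQL} H. Zhang, C. Zhang, Z. Qi, and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.
\end{thebibliography}

\end{document}
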